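# Optimal Rates for Smooth Convex–Concave Fractional Programming without a Lower Bound on the Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known $O(1/N)$ estimates for minimizing a smooth convex function divided by a smooth concave one are inversely proportional to the value of the denominator at a solution, which can be arbitrarily small. We determine the best rates that do not involve this value, in the dimension-free oracle model with known smoothness constants and a known bound on the distance to a solution. Suppose that the numerator is nonnegative on the whole space. If the numerator, the denominator and the projection are accessed separately, $N$ times each, then the optimal error is $\Theta(1/N)$, even for randomized methods. A joint proximity operator of the numerator and the feasible set gives $\Theta(1/N^2)$. If the denominator is strongly concave with a fixed modulus, then separate gradients and projections give $\Theta(\ln^2N/N^2)$. The projection gradient method with a suitable constant step size has worst-case error of order $N^{-1/2}$, and no nonincreasing step-size sequence does better. If the numerator may be negative outside the feasible set, then the optimal error does not tend to zero, and we compute its limit exactly.

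## 1. Introduction

A fractional program minimizes a cost per unit of output, such as risk per unit of return. The best ratio may be attained where both cost and output are close to zero. It is therefore useful to know which guarantees survive when the denominator is small.

We study the problem
$$\theta^*:=\min_{x\in C}\theta(x),\qquad \theta(x):=\frac{f(x)}{g(x)},\tag{1}$$
where $C\subset\mathbb R^d$ is closed and convex and a solution $x^*$ exists. Our standing assumptions are those of Prangprakhon, Feesantia and Nimana [1]:

- $(A_f)$ $f:\mathbb R^d\to\mathbb R$ is convex, $\nabla f$ is $L_f$-Lipschitz, and $f\ge0$ on $C$.
- $(A_g)$ $g:\mathbb R^d\to\mathbb R$ is concave, $\nabla g$ is $L_g$-Lipschitz, and $0<g\le M$ on $C$.

Dinkelbach's algorithm [2] minimizes $f-\theta_ng$ over $C$ at each iteration, where $\theta_n=\theta(x_n)$. Boţ and Csetnek [3] replaced this subproblem by the step
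$$x_{n+1}=\operatorname{prox}_{\eta_n(f+\delta_C)}\big(x_n+\eta_n\theta_n\nabla g(x_n)\big),\qquad\eta_n=\frac1{2L_g\theta_n},\tag{2}$$
where $\delta_C$ is the indicator function of $C$. They asked whether $f$ and $C$ can be handled separately ([3], Section 3). The adaptive projection gradient method (APGM) of [1] does so, by using nonincreasing step sizes in
$$x_{n+1}=P_C\big(x_n-\eta_n\nabla f(x_n)+\eta_n\theta_n\nabla g(x_n)\big).\tag{3}$$
Both methods have error estimates of the form $\mathrm{const}/(g(x^*)N)$ ([3], Theorem 7; [1], Theorem 2).

Assumption $(A_g)$ gives no positive lower bound on $g(x^*)$. We ask whether this quantity can be removed from the estimate, and at what price. When $f\ge0$ on all of $\mathbb R^d$, as in the first two test problems of [1], it can be replaced by the known value $g(x_1)$. The worst-case errors are then as follows, with the remaining parameters fixed and the dimension unrestricted.

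| Method or type of access | Error | Theorems |
|---|---|---|
| Iteration (3), best nonincreasing step sizes | $\Theta(N^{-1/2})$ | 3, 6 |
| Iteration (2), bounded $C$ | $O(1/N)$ | 3 |
| Best method using $f$, $g$ and $P_C$ separately | $\Theta(1/N)$ | 1, 4 |
| The same, with $g$ strongly concave | $\Theta(\ln^2N/N^2)$ | 2, 5 |
| Best method using $\operatorname{prox}_{\eta(f+\delta_C)}$ and $g$ | $\Theta(1/N^2)$ | 1, 4 |

Thus, separating the projection from the numerator halves the optimal exponent. The estimates that contain $g(x^*)$ do not show this loss. Theorems 1 and 4 are more general than the table: they allow three different oracle budgets, a known lower bound on $g(x^*)$, and numerators that are negative outside $C$.

The closest lower bounds known to us are those of Wang, Chen and Xia [4], which follow the accelerated Dinkelbach method of [5]. They count exact solutions of parametric subproblems and keep the denominator away from zero. We know of no earlier rates for (1), in terms of gradients and projections, that are uniform in $g(x^*)$.

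Several of our tools are known. The upper bounds combine bisection on the ratio (see [6]) and the accelerated gradient sliding of Lan and Ouyang [7] with an estimate on sublevel sets (Lemma 1). The first lower-bound construction adapts the alternating chain of Woodworth and Srebro [8]. The second smooths a maximum of affine functions, as in Guzmán and Nemirovski [9], and its geometric weights are inspired by lower bounds for strongly convex minimization [10,11].

Section 2 describes the model and the tools. Section 3 proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

Let $x_1\in C$. Choose $R>0$ and $L\ge L_f$ such that $\|x_1-x^*\|\le R$ and $f(x_1)\le LR^2$. We divide $x$ by $R$, $f$ by $LR^2$ and $g$ by $g(x_1)$. All errors are then measured in units of $LR^2/g(x_1)$.

For $B\ge1$ and $\gamma,\sigma\in[0,1]$, let $\mathcal P(B,\gamma,\sigma)$ be the class of problems (1), in any dimension, that satisfy $(A_f)$, $(A_g)$ and the following conditions:

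1. $L_f=1$, $L_g=B$ and $f(x_1)\le1\le g(x_1)$.
2. Some solution satisfies $\|x^*-x_1\|\le1$ and $g(x^*)\ge\gamma$.
3. If $\sigma<1$, then $f\ge-\sigma^2/2$ on $\mathbb R^d$.

The values $\gamma=0$ and $\sigma=1$ impose no restriction, while $\sigma=0$ means that $f$ is nonnegative everywhere.

A *method* knows $x_1$ and the parameters of the class, and it may be randomized. It makes at most $N_f$ calls to $(f,\nabla f)$, $N_g$ calls to $(g,\nabla g)$ and $N_P$ calls to $P_C$, at arbitrary points and in any order. The budgets are positive integers, and the method is defined and respects them for every sequence of replies. Its output $\hat x$ has error $\theta(\hat x)-\theta^*$, or $+\infty$ if $\hat x\notin C$. Let $E$ be the infimum over methods of the worst expected error on $\mathcal P(B,\gamma,\sigma)$. We write
$$N_1=\min\{N_f,N_P\},\qquad N_2=\min\{N_g,N_P\},$$
$$\Phi(N_1,N_2)=\min\left\{1,\ \ \sigma+\frac1{N_1}+\frac B{N_2^2},\ \ \frac1{\gamma N_1^2}+\Big(1+\frac\sigma\gamma\Big)\frac B{N_2^2}\right\},\tag{4}$$
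where the last entry is omitted if $\gamma=0$.

We also use two variants of $E$.

- In $E^{\rm joint}$, the calls to $f$ and $P_C$ are replaced by $N_P$ calls that, given $(x,\eta)$, return $f(x)$ and $\operatorname{prox}_{\eta(f+\delta_C)}(x)$.
- In $E_\mu(N)$, all three budgets equal $N$, and the class consists of the problems in $\mathcal P(B,0,0)$ for which $g+\frac\mu2\|\cdot\|^2$ is concave.

Implied constants are absolute unless stated otherwise. We write $\mathbb B_\rho$ for the closed ball of radius $\rho$ about the origin.

**Proposition 1** ([12], Section 6.7). *Let $\phi$ be proper, closed and convex. Its Moreau envelope $h(y)=\min_v\{\phi(v)+\frac12\|v-y\|^2\}$ is convex, satisfies $\inf\phi\le h\le\phi$, and has the $1$-Lipschitz gradient $y-\operatorname{prox}_\phi(y)$. Moreover,*
$$\operatorname{prox}_{\eta h}(y)=\frac{y+\eta\operatorname{prox}_{(1+\eta)\phi}(y)}{1+\eta}.$$

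The definition of the envelope also gives
$$h\ge p-\tfrac12\|\nabla p\|^2\quad\text{for every affine function }p\le\phi.\tag{5}$$

The next two propositions are forms of Nesterov's accelerated method [10] and of accelerated gradient sliding [7]. We include proofs because we need the estimates at every comparison point.

**Proposition 2.** *Let $\varphi$ be convex with a $\Lambda$-Lipschitz gradient, let $\psi$ be proper, closed and convex, and let $z_0\in\operatorname{dom}\psi$ and $\beta\ge0$. With $T$ gradients of $\varphi$ and $T$ proximal steps on $\psi$, one can compute $w,z\in\operatorname{dom}\psi$ such that, for all $u$,*
$$(\varphi+\psi)(w)+\frac\beta2\|w-z_0\|^2\le(\varphi+\psi)(u)+\Big(\frac\beta2+\frac{2\Lambda}{T(T+1)}\Big)\big(\|u-z_0\|^2-\|u-z\|^2\big).$$

**Proof.** Put $a_t=t/(2\Lambda)$, $A_t=t(t+1)/(4\Lambda)$, $w_0=z_0$ and $\chi=\psi+\frac\beta2\|\cdot-z_0\|^2$. Let $l_t$ be the linearization of $\varphi$ at $y_t=(A_{t-1}w_{t-1}+a_tz_{t-1})/A_t$. Define
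$$\Psi_t=\tfrac12\|\cdot-z_0\|^2+\sum_{i\le t}a_i(l_i+\chi),\qquad z_t=\operatorname{argmin}\Psi_t,\qquad w_t=\frac{A_{t-1}w_{t-1}+a_tz_t}{A_t}.$$
We have $\min\Psi_t\ge A_t(\varphi+\chi)(w_t)$ by induction. Indeed, the strong convexity of $\Psi_{t-1}$, the inequality $A_t\ge\Lambda a_t^2$ and the descent lemma give
$$\begin{aligned}\Psi_t(z_t)&\ge A_{t-1}(l_t+\chi)(w_{t-1})+\tfrac12\|z_t-z_{t-1}\|^2+a_t(l_t+\chi)(z_t)\\&\ge A_t\Big[(l_t+\chi)(w_t)+\frac{A_t}{2a_t^2}\|w_t-y_t\|^2\Big]\ge A_t(\varphi+\chi)(w_t).\end{aligned}$$
Finally, $\Psi_T$ is $(1+\beta A_T)$-strongly convex and $\Psi_T\le\frac12\|\cdot-z_0\|^2+A_T(\varphi+\chi)$. Dividing by $A_T$ proves the claim for $w=w_T$ and $z=z_T$. □

**Proposition 3.** *Let $H=h_1+h_2$, where $h_i$ is convex with an $L_i$-Lipschitz gradient, and let $\xi>0$. One can compute $x\in C$ such that*
$$H(x)\le H(u)+\xi\|u-x_1\|^2\qquad\forall u\in C,$$
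*using $O(1+\sqrt{L_i/\xi})$ gradients of $h_i$ and $O(1+\sqrt{(L_1+L_2)/\xi})$ projections.*

**Proof.** After enlarging the constants and relabeling, we may assume that $\xi\le L_1\le L_2$. Let $T=\lceil2\sqrt{L_2/L_1}\rceil$ and $v_0=z_0=x_1$. Define $\alpha_1=1$ and $\alpha_k\in(0,1)$ by $(1-\alpha_k)/\alpha_k^2=1/\alpha_{k-1}^2$, so that $\alpha_k\le2/(k+1)$.

At stage $k$, let $l$ be the linearization of $h_1$ at $(1-\alpha_k)v_{k-1}+\alpha_kz_{k-1}$, and put
$$\varphi(u)=l(u)+\alpha_k^{-1}\big[h_2((1-\alpha_k)v_{k-1}+\alpha_ku)-(1-\alpha_k)h_2(v_{k-1})\big].$$
Then $\varphi\le H$ by convexity. Apply Proposition 2 from $z_{k-1}$ with $\psi=\delta_C$, $\beta=\alpha_kL_1$ and $\Lambda=\beta T(T+1)/4\ge\alpha_kL_2$. Denote its output by $(w,z_k)$ and set $v_k=(1-\alpha_k)v_{k-1}+\alpha_kw$. The descent lemma for $h_1$ gives
$$\begin{aligned}H(v_k)&\le(1-\alpha_k)H(v_{k-1})+\alpha_k\big[\varphi(w)+\tfrac\beta2\|w-z_{k-1}\|^2\big]\\&\le(1-\alpha_k)H(v_{k-1})+\alpha_kH(u)+\alpha_k^2L_1\big(\|u-z_{k-1}\|^2-\|u-z_k\|^2\big).\end{aligned}$$
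Subtracting $H(u)$, dividing by $\alpha_k^2$ and summing yields $H(v_K)-H(u)\le\alpha_K^2L_1\|u-x_1\|^2$. Take $K=\lceil2\sqrt{L_1/\xi}\rceil$. This uses $K$ gradients of $h_1$, $KT$ gradients of $h_2$ and $KT$ projections. □

## 3. Algorithm and Convergence Results

The upper bounds rest on the following fact: every sublevel set above the level $\sigma$ contains a point whose denominator is not small. For $0<\nu\le1$, put
$$\tau(\nu)=\max\Big\{\gamma,\ \frac{(\nu-\sigma)_+^2}{8\nu}\Big\}.$$

**Lemma 1.** *Consider a problem in $\mathcal P(B,\gamma,\sigma)$, and let $\nu\in(0,1]$ satisfy $\nu\ge\theta^*$. There is $u\in C$ with $\|u-x_1\|\le1$, $\theta(u)\le\nu$ and $g(u)\ge\tau(\nu)$.*

**Proof.** If $g(x^*)\ge\tau(\nu)$, take $u=x^*$. Otherwise, $\sigma<\nu\le1$ and $\tau(\nu)=t^2/(2\nu)$, where $t=(\nu-\sigma)/2$. Hence, $f(x^*)\le\nu\tau(\nu)=t^2/2$. By the descent lemma,
$$-\tfrac12\sigma^2\le f(x^*-\nabla f(x^*))\le f(x^*)-\tfrac12\|\nabla f(x^*)\|^2,$$
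so $\|\nabla f(x^*)\|\le\sigma+t$. For $u=(1-t)x^*+tx_1$, the descent lemma now gives
$$f(u)\le\tfrac12t^2+t(\sigma+t)+\tfrac12t^2=t\nu.$$
Concavity gives $g(u)\ge t\ge\tau(\nu)$, and therefore $\theta(u)\le\nu$. □

> **Algorithm 1: Level search.**
>
> **Initialization:** Choose $a_0\in\{0,\sigma\}$ and $\delta>0$. Set $a=a_0$, $\Delta=1-a_0$ and $\hat x=x_1$.
>
> **Step 1:** If $\Delta\le\delta$, return $\hat x$. Otherwise, set $\nu=a+\Delta/3$ and $\lambda=a+2\Delta/3$. Compute a point $x\in C$ that satisfies $\theta(x)\le\lambda$ whenever $\theta^*\le\nu$.
>
> **Step 2:** If $\theta(x)\le\lambda$, set $\hat x=x$. Otherwise, set $a=\nu$. Replace $\Delta$ by $2\Delta/3$ and go to Step 1.

Each round preserves the inequalities $a\le\max\{\theta^*,a_0\}$ and $\theta(\hat x)\le a+\Delta\le1$. The output therefore satisfies
$$\theta(\hat x)\le\max\{\theta^*,a_0\}+\delta.\tag{6}$$

To implement Step 1, let $F_\lambda=f-\lambda g$ and $\xi=\tau(\nu)\Delta/3$. If $\theta^*\le\nu$, Lemma 1 provides $u\in C$ with
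$$\|u-x_1\|\le1,\qquad F_\lambda(u)\le-\xi.\tag{7}$$
Thus, when $\xi>0$, Proposition 3 applied to $h_1=f$ and $h_2=-\lambda g$ produces the required point. One round costs $O(\xi^{-1/2})$ calls to $f$ and $O(1+\sqrt{\lambda B/\xi})$ calls to $g$. The number of projections is at most of the order of their sum.

**Theorem 1.** *For $B\ge1$ and $\gamma,\sigma\in[0,1]$, we have $E=O(\Phi(N_1,N_2))$ and $E^{\rm joint}=O(\Phi(\infty,N_2))$. Moreover, $\limsup E\le\sigma$ as all three budgets tend to infinity.*

**Proof.** Returning $x_1$ gives an error of at most $1$. For the other two entries of (4), note that $\Delta/3\le\nu$ and $\lambda\le2\nu$ in every round.

First, take $a_0=\sigma$. Then $\nu-\sigma\ge\Delta/3$, so $\xi>0$ is bounded below in terms of $\delta$ alone. Together with (6), this proves the last assertion. If also $\delta\ge\sigma$, then $\nu\le4(\nu-\sigma)$, so $\tau(\nu)\ge\nu/128$. A round then costs $O(1/\Delta)$ calls to $f$ and $O(\sqrt{B/\Delta})$ calls to $g$. Since $\Delta$ decreases geometrically, the totals are
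$$O(1/\delta)\quad\text{and}\quad O\big(\sqrt{B/\delta}\big).$$

Next, let $\gamma>0$ and take $a_0=0$. We have $\tau(\nu)\ge\gamma$, and $\tau(\nu)\ge\nu/32$ if $\nu\ge2\sigma$. Hence, $\lambda/\tau(\nu)\le\max\{64,4\sigma/\gamma\}$, and the totals are
$$O\big(1/\sqrt{\gamma\delta}\big)\quad\text{and}\quad O\big(\sqrt{(1+\sigma/\gamma)B/\delta}\big).$$

In each case, let $\delta$ be a sufficiently large absolute multiple of the corresponding entry of (4). All three budgets are then respected, and the error is at most $2\delta$ by (6).

With the joint oracle, implement Step 1 by Proposition 2 with $\varphi=-\lambda g$, $\psi=f+\delta_C$, $z_0=x_1$ and $\beta=0$. The total number of calls is then of the order found above for $g$. □

The last entry of (4) reflects the accelerated rate that one expects when $g(x^*)$ is bounded below. Our main interest is the case $\gamma=0$, in which curvature of the denominator can compensate for its smallness.

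**Theorem 2.** *Let $B\ge2$ and $0\le\mu\le2$. With a constant that depends only on $B$,*
$$E_\mu(N)=O\left(\frac{\ln^2(2+\mu N)}{N(2+\mu N)}\right).$$

**Proof.** If $\mu N\le1$, this follows from Theorem 1. Let $\mu N>1$ and run Algorithm 1 with $a_0=0$.

The function $F_\lambda$ is $\lambda\mu$-strongly convex and has a $(1+B)$-Lipschitz gradient. Proposition 2 with $\psi=\delta_C$, $\beta=0$ and $T=\lceil\sqrt{8(1+B)/(\lambda\mu)}\rceil$ maps any $z_0\in C$ to a point $w\in C$ with
$$F_\lambda(w)\le F_\lambda(u)+\tfrac{\lambda\mu}4\|u-z_0\|^2\qquad\forall u\in C.$$
By strong convexity, each such run at least halves the gap $F_\lambda-\min_CF_\lambda$.

Suppose that $\theta^*\le\nu$. Since $\tau(\nu)=\nu/8\ge\lambda/16$, relation (7) gives $G:=-\min_CF_\lambda\ge\lambda\Delta/48$. It also shows that one run from $x_1$ reaches a value of at most $\lambda\mu/4$. After $j$ further runs, the value is at most
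$$-G+2^{-j}(G+\lambda\mu/4),$$
which is nonpositive once $2^j\ge1+12\mu/\Delta$. This implements Step 1.

Since $\lambda\ge2\Delta/3$, all rounds together use $O((\mu\delta)^{-1/2}\ln(2+\mu/\delta))$ calls. Take $\delta=K\ln^2(2+\mu N)/(\mu N^2)$ with $K\ge3$. Then $\mu/\delta\le(\mu N)^2$, so the number of calls is $O(N/\sqrt K)$. This is at most $N$ when $K$ is large enough in terms of $B$. Finally, $2+\mu N\le3\mu N$, so $\delta$ has the required order. □

Lemma 1 also removes $g(x^*)$ from the estimates for the two existing methods.

**Theorem 3.** *Consider a problem in $\mathcal P(B,0,0)$.*

*(i) Let the positive step sizes in (3) be nonincreasing with $\eta_1(1+\theta_1B)\le1$, as in APGM. Then*
$$\theta_N-\theta^*\le\min\Big\{\frac{q_N}{g(x^*)},\ \sqrt{32q_N}\Big\},\qquad q_N=\frac{1+2\eta_1\theta_1M}{2\sum_{n\le N}\eta_n}.$$

*(ii) If $C$ has diameter at most $D$, then iteration (2), stopped if $\theta_n=0$, satisfies $\theta_N-\theta^*\le258(BD^2+M)/N$.*

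**Proof.** Both iterations are proximal gradient steps on $F_{\theta_n}+\delta_C$. If $\eta_n$ is at most the reciprocal of the Lipschitz constant of the explicit gradient, the standard inequality ([12], Theorem 10.16) reads
$$F_{\theta_n}(x_{n+1})-F_{\theta_n}(u)\le\frac{\|x_n-u\|^2-\|x_{n+1}-u\|^2}{2\eta_n}\qquad\forall u\in C.$$
Taking $u=x_n$ gives $\theta_{n+1}\le\theta_n$. The step-size condition therefore holds for all $n$ by induction, and
$$g(u)(\theta_n-\theta(u))\le\frac{\|x_n-u\|^2-\|x_{n+1}-u\|^2}{2\eta_n}+M(\theta_n-\theta_{n+1}).\tag{8}$$

(i) Multiplying (8) by $\eta_n$ and summing gives $\theta_N\le\theta(u)+q_N/g(u)$ whenever $\|u-x_1\|\le1$. The choice $u=x^*$ gives the first bound, which is essentially that of [1]. For the second, let $s=\sqrt{8q_N}$ and $\nu=\theta^*+s$. If $\nu>1$, then $\theta_N\le1<\nu$. Otherwise, Lemma 1 gives $u$ with $\theta(u)\le\nu$ and $g(u)\ge s/8$, so $\theta_N\le\theta^*+2s$.

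(ii) Put $Q=BD^2+M\ge1$. Here $1/(2\eta_n)=B\theta_n$ is nonincreasing. Summing (8) over $n=p,\dots,p+T-1$ gives
$$Tg(u)(\theta_{p+T}-\theta(u))\le Q\theta_p.$$
Suppose that $\theta_p-\theta^*\le\delta\le1$ and $\theta_{p+T}-\theta^*>\delta/2$. Apply Lemma 1 with $\nu=\theta^*+\delta/4<1$. Since $\theta_p\le4\nu$ and $g(u)\ge\nu/8$, we obtain $T<128Q/\delta$. Hence, at most $129Q/\delta$ steps reduce the bound $\delta$ to $\delta/2$. Starting from $\delta=1$, we get $\theta_N-\theta^*\le2^{-j}$ whenever $N\ge129Q\,2^j$, which proves the claim. □

## 4. Worst-Case Examples

All examples in this section have $\operatorname{diam}C\le2$ and $g\le3$ on $C$. The lower bounds therefore also apply to methods that are given these two bounds.

In Sections 4.1 and 4.2, $e_1,\dots,e_J$ is a uniformly random orthonormal system in $\mathbb R^d$, and $y(j)=\langle y,e_j\rangle$. We fix the random choices of the method and average over them at the end. Let $i<j$, and let $v\in\mathbb B_1$ be determined by $e_1,\dots,e_i$. Given these vectors, $e_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
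$$\mathbb P(|v(j)|>\varepsilon)\le\frac1{(d-J)\varepsilon^2}.\tag{9}$$

### 4.1. Fractional Programs with Separate Oracles

In the first construction, progress requires alternating between a function and a set. The function is also uniformly small on the set, which allows us to place it in a positive denominator.

**Lemma 2.** *Let $\rho>0$, $p\in(0,1)$, let $k,K\ge1$ be integers, and put $\omega=\rho^2/(16(k+1)^2)$. For large $d$, there is a random pair $(h,Y)$ with the following properties.*

*(i) The set $Y\subset\mathbb B_\rho$ is closed and convex and contains $0$. The function $h$ is convex and nonnegative on $\mathbb R^d$, has a $1$-Lipschitz gradient, vanishes at some $y^*\in Y$, and is at most $5\omega$ on $Y$.*

*(ii) Let a call to $h$ return either $(h(y),\nabla h(y))$ or $\operatorname{prox}_{\eta h}(y)$, as the method chooses. Suppose that a method makes at most $K$ calls to $h$ and $P_Y$ in total, and that one of these two oracles has budget $k$. With probability at least $1-p$, its output satisfies $\hat y\notin Y$ or $h(\hat y)\ge\omega$.*

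**Proof.** By scaling, we may assume that $\rho=1$. Put $J=2k+2$, $s=J^{-1/2}$ and $\varepsilon=s/(8J+4)$, so that $\omega=1/(4J^2)$. With the convention $y(0)=s$, let $D_j(y)=y(j-1)-y(j)$. Define
$$\phi_i(y)=\delta_{\mathbb B_1}(y)+\frac sJ\sum_{j\le i,\ j\text{ odd}}(D_j(y)-2\varepsilon)_+.$$
Let $Y_i$ be the set of $y\in\mathbb B_1$ such that, for $1\le j\le i$,
$$y(j)\ge-\varepsilon,\qquad D_j(y)\ge-2\varepsilon,\qquad\text{and}\qquad D_j(y)\le2\varepsilon\ \text{ if $j$ is even}.$$
Let $Y=Y_J$, and let $h$ be the Moreau envelope of $\phi_J$.

The points $0$ and $y^*=s\sum_je_j$ belong to $Y$, and $\phi_J(y^*)=0$. For $y\in Y$, all the numbers $D_j(y)+2\varepsilon$ are nonnegative, so
$$h(y)\le\phi_J(y)\le\frac sJ\sum_{j=1}^J(D_j(y)+2\varepsilon)\le\frac sJ\big(s+(2J+1)\varepsilon\big)=5\omega.$$
This proves (i).

Now let $y\in Y$ and $y(J)\le\varepsilon$. Then
$$\sum_{j\text{ odd}}(D_j(y)-2\varepsilon)\ge\sum_{j=1}^J(D_j(y)-2\varepsilon)\ge s-(2J+1)\varepsilon=\tfrac34s.$$
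The left-hand side, multiplied by $s/J$, is an affine minorant of $\phi_J$ whose gradient has squared norm at most $J^{-2}$. By (5),
$$h(y)\ge\frac3{4J^2}-\frac1{2J^2}=\omega.\tag{10}$$

It remains to show that the method does not find $e_J$. By Proposition 1, we may strengthen the oracle of $h$ so that, given $(y,t)$ with $t>0$, it returns $v=\operatorname{prox}_{t\phi_J}(y)$ and $\phi_J(v)$.

Consider an auxiliary run with a counter $i$, initially $0$.

- At a call to $h$, increase $i$ by one if it is even, and answer with $\phi_i$ in place of $\phi_J$.
- At a projection, increase $i$ by one if it is odd, and answer with $Y_i$ in place of $Y$.

The increments alternate between the two oracles, so $i\le2k+1<J$ throughout. The event that the counter equals $i$ at a given reply is determined by $e_1,\dots,e_i$. On this event, so is the returned point $v\in\mathbb B_1$. By (9) and a union bound, the following holds with probability at least $1-p$ when $d$ is large: every reply satisfies $|v(j)|\le\varepsilon$ for all $j$ above the current counter, and the output, if it lies in $\mathbb B_1$, satisfies $|\hat y(J)|\le\varepsilon$.

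On this event, every auxiliary reply is the true reply. At a call to $h$, the counter $i$ is odd. The omitted terms of $\phi_J$ have $j\ge i+2$ and vanish at $v$. Since $\phi_J\ge\phi_i$, with equality at $v$, the two proximal points coincide. At a projection, $i$ is even. The inequalities $v(i)\ge-\varepsilon$ and $|v(j)|\le\varepsilon$ for $j>i$ imply all the omitted constraints. Hence, $v\in Y\subset Y_i$, and the two projections coincide.

The true run therefore has the same output, and (10) proves (ii). □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $B\ge1$ and $\gamma,\sigma\in[0,1]$,*
$$E\ge c\,\Phi(N_1,N_2),\qquad E^{\rm joint}\ge c\,\Phi(\infty,N_2).$$
*If $\gamma=0$, then $E\ge\sigma$ for all budgets. The bounds on $E$ remain valid if calls to $f$ and $g$ may instead return $\operatorname{prox}_{\eta f}$ and $\operatorname{prox}_{-\eta g}$, respectively.*

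**Proof.** Take $(h,Y)$ from Lemma 2, with $K$ equal to the total budget. For $\rho,\zeta>0$ with $\rho^2+\zeta^2\le1$, put
$$x=(y,z),\qquad C=Y\times[0,\zeta],\qquad x_1=(0,\zeta),\qquad x^*=(y^*,0).$$
Let $\psi(z)=\sigma z+\frac12\min\{z,0\}^2$. This convex function has a $1$-Lipschitz derivative and minimum $-\sigma^2/2$. Let $\gamma'=\gamma$ if $\gamma>0$; otherwise, let $\gamma'>0$ be arbitrarily small. Until the last paragraph of the proof, we take $\rho=\zeta=p=1/2$, so that $\omega\ge1/(256k^2)$.

We use four programs. By Lemma 2(i) and the computations below, each belongs to $\mathcal P(B,\gamma,\sigma)$ and has the solution $x^*$. Only one of $f$ and $g$ involves $h$. A call to that function is simulated by one call to $h$, and a projection onto $C$ by one projection onto $Y$. It therefore suffices to bound the error at points of $C$ with $h(y)\ge\omega$.

*Program 1.* Let $k=N_1$, $f=h(y)+z^2/2$ and $g=\gamma'+(1-\gamma')z/\zeta$. Then $\theta^*=0$. Since $f\ge\omega/2+\sqrt\omega\,z$ and $g\le\gamma'+z/\zeta$, the error is at least
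$$\min\{\omega/(2\gamma'),\ \zeta\sqrt\omega\}.\tag{11}$$

*Program 2.* Let $k=N_1$ and $f=h(y)+\psi(z)$, with the same $g$. Again $\theta^*=0$, and the error is at least
$$\min\{\omega/\gamma',\ \sigma\zeta\}.\tag{12}$$

*Program 3.* Let $k=N_2$, $f=1$ and $g=2-bh(y)$, where $b=\min\{B,1/(5\omega)\}$. Then $1\le g\le2$ on $C$ and $\theta^*=1/2$. The error is at least $b\omega/4=\frac14\min\{B\omega,\frac15\}$.

*Program 4.* Let $k=N_2$, $f=\psi(z+\gamma'/2)$ and $g=2z+2\gamma'-bh(y)$, where $b=\min\{B,\gamma'/(5\omega)\}$. On $C$, we have $0\le bh\le\gamma'$, and therefore
$$\theta(y,z)=\frac\sigma2\cdot\frac{2z+\gamma'}{2z+2\gamma'-bh(y)}\ge\frac\sigma2\cdot\frac{\gamma'}{2\gamma'-bh(y)}\ge\frac\sigma4+\frac{\sigma bh(y)}{8\gamma'}.$$
Thus, $\theta^*=\theta(x^*)=\sigma/4$, and the error is at least $\frac\sigma8\min\{B\omega/\gamma',\frac15\}$.

Write $\alpha=N_1^{-2}$ and $\beta=BN_2^{-2}$, and read division by $\gamma=0$ as $+\infty$. Averaging over the random instance shows that $E$ is at least an absolute multiple of each of
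$$m_1=\min\Big\{\frac\alpha\gamma,\sqrt\alpha\Big\},\quad m_2=\min\Big\{\frac\alpha\gamma,\sigma\Big\},\quad m_3=\min\{\beta,1\},\quad m_4=\sigma\min\Big\{\frac\beta\gamma,1\Big\}.$$
We claim that $\Phi\le2m$, where $m=m_1+m_2+m_3+m_4$. This is clear if $\beta\ge1$, so let $\beta<1$.

- If $\gamma\le\beta$, then $m_4=\sigma$. Also $m_1+\beta\ge\sqrt\alpha$, because $\alpha/\gamma+\gamma\ge2\sqrt\alpha$. The second entry of (4) is at most $2m$.
- If $\gamma>\beta$ and $\alpha/\gamma\le\max\{\sqrt\alpha,\sigma\}$, the third entry of (4) is at most $m$.
- In the remaining case, $m_1=\sqrt\alpha$ and $m_2=\sigma$, so the second entry is at most $m$.

In Programs 3 and 4, $f$ does not depend on $y$, so a joint call is also simulated by one projection onto $Y$. Since $\Phi(\infty,N_2)\le m_3+m_4$, the bound on $E^{\rm joint}$ follows.

Finally, let $\gamma=0$ and use Program 2 with $0<\zeta<1$ and $\rho=\sqrt{1-\zeta^2}$. It remains in the class, because $f(x_1)\le5\omega+\zeta\le\rho^2/2+\zeta\le1$. For small $\gamma'$, (12) gives $E\ge(1-p)\sigma\zeta$. Let $p\to0$ and $\zeta\to1$. □

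**Remark 1.** For $\gamma=\sigma=0$ and $B\ge1$, Theorems 1 and 4 give
$$E=\Theta\left(\min\Big\{1,\ \frac1{N_f}+\frac1{N_P}+\frac B{N_g^2}+\frac B{N_P^2}\Big\}\right).$$
The term $1/N_P$ persists however large the finite budgets for gradients and separate proximal steps are.

**Remark 2.** For $\gamma=0$, the error $E$ tends exactly to $\sigma$ as the budgets grow. In the original units, for numerators satisfying $f\ge-V$ on $\mathbb R^d$ with $2V<LR^2$, this limit is
$$R\sqrt{2LV}/g(x_1).$$
Under $(A_f)$ and $(A_g)$ alone, that is, for $\sigma=1$, no method has a smaller worst-case error than returning $x_1$.

### 4.2. Fractional Programs with a Strongly Concave Denominator

We now show that the logarithm in Theorem 2 is necessary. The construction forces the numerator at the output to be at least proportional to the distance from the boundary of a ball.

**Lemma 3.** *Let $\rho>0$, $N\ge1$, $0<\kappa\le1/8$ and $r=1-4\kappa$, and assume that $r^N\ge\kappa^2$. For large $d$, there is a random convex function $h\ge0$ with a $1$-Lipschitz gradient, with $h(0)\le\rho^2$ and with a zero in $\mathbb B_\rho$, that has the following property. The output of any method making $N$ calls to $(h,\nabla h)$ satisfies, with probability at least $1/2$, either $\hat y\notin\mathbb B_\rho$ or*
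$$h(\hat y)\ge\frac{\kappa^2}2\big(\rho^2-\|\hat y\|^2\big)+\kappa^2\rho^2r^N.$$

**Proof.** Again, we may assume that $\rho=1$. Let $J=N+1$, and choose $s_j>0$ with $s_{j+1}^2=rs_j^2$ and $\sum_{j\le J}s_j^2=1$. Then $s_J^2\ge4\kappa r^N$. Define
$$p_i(y)=\kappa^2\sum_{j<i}s_j\big(s_j-y(j)\big)+\kappa s_i\big(s_i-y(i)\big),\qquad\phi_i=\delta_{\mathbb B_1}+\max\{0,p_1,\dots,p_i\}.$$
Let $h$ be the Moreau envelope of $\phi_J$. Every $p_i$ vanishes at the unit vector $y^*=\sum_js_je_j$, so $h(y^*)=0$. Moreover, $h(0)\le\kappa$ and
$$\|\nabla p_i\|^2\le\kappa^4+\kappa^2s_i^2\le1.$$

In an auxiliary run, answer the $i$-th call with the envelope of $\phi_i$, and regard the output as the $J$-th query. The $i$-th query depends only on $e_1,\dots,e_{i-1}$. Put $\varepsilon=\kappa s_J/2$. By (9), for large $d$, the following holds with probability at least $1/2$: for every $i\le J$, the $i$-th query $y$ satisfies $|y(j)|\le\varepsilon\|y\|$ for all $j\ge i$. We show that all replies are correct on this event.

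Let $y$ be the $i$-th query, where $i\le N$, and let $v=\operatorname{prox}_{\phi_i}(y)$. The optimality condition gives
$$v=P_{\mathbb B_1}(y-w)=\frac{y-w}{\max\{1,\|y-w\|\}},\qquad w\in\operatorname{conv}\{0,\nabla p_1,\dots,\nabla p_i\}.$$
We have $\|y\|\le2\max\{1,\|y-w\|\}$, and $0\le-w(j)\le\kappa s_j$ for $j\ge i$. It follows that
$$-\kappa s_j\le v(j)\le2\kappa s_j\qquad(j\ge i).$$
Hence, for $i\le j<J$,
$$\begin{aligned}p_j(v)-p_{j+1}(v)&=\kappa(1-\kappa)s_j\big(s_j-v(j)\big)-\kappa s_{j+1}\big(s_{j+1}-v(j+1)\big)\\&\ge\kappa s_j^2\big[(1-\kappa)(1-2\kappa)-r(1+\kappa)\big]=6\kappa^3s_j^2>0.\end{aligned}$$
Thus, $\phi_J(v)=\phi_i(v)$. Since $\phi_J\ge\phi_i$, the two envelopes have the same value and gradient at $y$.

On the same event, an output $\hat y\in\mathbb B_1$ satisfies $\hat y(J)\le\kappa s_J$. Using $\langle y^*,y^*-\hat y\rangle\ge\frac12(1-\|\hat y\|^2)$, we obtain
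$$\begin{aligned}p_J(\hat y)&=\kappa^2\langle y^*,y^*-\hat y\rangle+\kappa(1-\kappa)s_J\big(s_J-\hat y(J)\big)\\&\ge\tfrac12\kappa^2(1-\|\hat y\|^2)+\kappa(1-\kappa)^2s_J^2.\end{aligned}$$
Since $(1-\kappa)^2-\kappa/2\ge1/2$, inequality (5) yields
$$h(\hat y)-\tfrac12\kappa^2(1-\|\hat y\|^2)\ge\tfrac12\kappa s_J^2-\tfrac12\kappa^4\ge2\kappa^2r^N-\tfrac12\kappa^4\ge\kappa^2r^N.\qquad\square$$

**Theorem 5.** *Let $B\ge2$, $0\le\mu\le2$ and $N\ge1$. Then*
$$E_\mu(N)\ge\frac{\ln^2(2+\mu N)}{512\,N(2+\mu N)}.$$
*This holds even if $C$ and $g$ are given explicitly and only the calls to $(f,\nabla f)$ are counted.*

**Proof.** Put $S=2+\mu N\le4N$ and $\kappa=\ln S/(16N)$. Then $\kappa\le\ln S/(4S)\le\min\{1/8,S^{-1/2}\}$. Since $1-4\kappa\ge e^{-8\kappa}$, we have $r^N\ge S^{-1/2}\ge\kappa^2$.

Take $h$ from Lemma 3 with $\rho=1/2$, and put $\omega=\kappa^2r^N/4$. Let $C=\mathbb B_{1/2}\times[0,\frac12]$, $x_1=(0,\frac12)$ and
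$$f(y,z)=h(y)+\frac{z^2}2,\qquad g(y,z)=\sqrt\omega+3z+\frac\mu2\Big(\frac14-\|y\|^2-z^2\Big).$$
This program belongs to $\mathcal P(B,0,0)$, its denominator is $\mu$-strongly concave and not random, and $\theta^*=0$. With probability at least $1/2$, the output $(y,z)$ is infeasible or satisfies
$$f(y,z)\ge\frac\omega2+\sqrt\omega\,z+\frac{\kappa^2}2\Big(\frac14-\|y\|^2\Big).$$
Comparing this with $g$ term by term gives $\theta(y,z)\ge\min\{\sqrt\omega/3,\kappa^2/\mu\}$, where the second entry is omitted if $\mu=0$. Since $\ln S\le S^{3/4}$ and $\mu N\le S$,
$$\frac{\sqrt\omega}3\ge\frac{\ln S}{96NS^{1/4}}\ge\frac{\ln^2S}{96NS},\qquad\frac{\kappa^2}\mu\ge\frac{\ln^2S}{256NS}.$$
Averaging over the random instance completes the proof. □

Theorems 2 and 5 describe the whole transition from $1/N$, when $\mu\le1/N$, to $\ln^2N/N^2$, when $\mu>0$ is fixed.

### 4.3. A Three-Dimensional Example for the Projection Gradient Method

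Our last example shows that the exponent $1/2$ in Theorem 3(i) cannot be improved by any nonincreasing step sizes, even if they are large and chosen with full knowledge of the problem.

**Theorem 6.** *For every $N\ge1$ and $0<\gamma\le1$, there is a problem in $\mathcal P(1,\gamma,0)$, in dimension three, with an affine denominator and $M=1$, that has the following property. For every positive nonincreasing step-size sequence, iteration (3) satisfies*
$$\min_{n\le N}\theta_n-\theta^*\ge\min\Big\{\frac1{160\gamma N},\ \frac1{18\sqrt N}\Big\}.$$

**Proof.** Let $s=1/(16N)$, and let $h(u,v)$ be the Moreau envelope of $\max\{s|u|,|v|/4\}$ on $\mathbb R^2$. Put
$$C=[-\tfrac12,\tfrac12]^2\times[0,\tfrac12],\qquad x_1=(\tfrac12,\tfrac12,\tfrac12),$$
$$f(u,v,z)=h(u,v)+z^2/2,\qquad g(u,v,z)=\gamma+2(1-\gamma)z.$$
The origin is a solution, and $\theta^*=0$. Since $g$ depends only on $z$, the pair $(u,v)$ follows the projected gradient method for $h$.

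The proximal point of $(\frac12,\pm\frac12)$ is $(\frac12,\pm\frac14)$, because $s/2<1/16$. Hence, $\nabla h(\frac12,\pm\frac12)=(0,\pm\frac14)$. As long as $\eta_n\ge4$, the pair $(u,v)$ alternates between $(\frac12,\frac12)$ and $(\frac12,-\frac12)$.

Once a step size is smaller than $4$, so are all later ones. Since $|\partial h/\partial u|\le s$, each of these steps changes $u$ by at most $4s$. Thus, $u_n\ge1/4$ for $n\le N$, and (5) gives
$$h(u_n,v_n)\ge\frac s4-\frac{s^2}2\ge\frac1{80N}.$$
The computation leading to (11), with $\omega=1/(80N)$, $\gamma'=\gamma$ and $\zeta=1/2$, proves the claim. □

## 5. Conclusions

Under $(A_f)$ and $(A_g)$ alone, no method based on separate gradients and projections has a dimension-free rate that is uniform in $g(x^*)$. Such rates exist when the numerator is nonnegative on the whole space. The projection gradient method with nonincreasing step sizes then achieves at best the order $N^{-1/2}$, while the optimal order is $1/N$. A strongly concave denominator improves the optimal order to $\ln^2N/N^2$, and joint access to the numerator and the feasible set improves it to $1/N^2$.

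Our lower bounds for general methods require a large dimension, and our implementation of Algorithm 1 requires a bound on the distance to a solution. We have not determined the optimal rates in a fixed dimension or without such a bound.
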